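# Optimal Inference of k-Piecewise Testable Tree Languages

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Notation and Definitions
3. Piecewise Testable Tree Languages
   - 3.1 Number of Classes: Nonsingular Alphabets
   - 3.2 Number of Classes: Singular Alphabets
   - 3.3 Inference Algorithm
   - 3.4 Time Complexity
4. Conclusions and Future Work

References

## 1 Introduction

Trees describe the structure of a pattern better than strings do, and grammatical inference allows classes of trees to be learned from examples. Identification in the limit [5] guarantees that such learning eventually succeeds. To use it in a recognition task, one also needs to know how many examples, how many revisions of the hypothesis and how much time it takes.

The $k$-piecewise testable string languages of Simon [15] were inferred from positive data by Ruiz and García [13]. López, Ruiz and García [12] introduced the $k$-piecewise testable tree languages ($k$-PTTL) and proved that they are identifiable in the limit. Their proof rests on the finiteness of a congruence $\equiv_k$, and does not determine the cost of convergence.

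Later, Heinz [8] and Heinz, Kasprzik and Kötzing [9] gave general learners that apply to families of this kind. Their cost depends on the number $N_k$ of classes of the congruence. For strings over $m\ge2$ letters, Karandikar, Kufleitner and Schnoebelen [11] proved $\log N_k=\Theta(k^{m-1}\log k)$, and the congruence can be tested in linear time [4]. For trees, decidable characterizations [2] and separability [6] have been studied for related notions of piecewise testability. We know of no estimate of $N_k$ for trees beyond counting all sets of patterns.

This work replaces the theorem of [12] by a quantitative one, with matching upper and lower bounds for every ranked alphabet of maximum rank $r\ge2$. Let $P_k$ be the number of different results of cutting a tree at depth $k$. Then $P_k=\Theta(\gamma^{r^k})$ for a constant $\gamma>1$, and counting sets gives $\log N_k\le P_k$. We prove that

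$$
\log N_k=\begin{cases}(1+o(1))\sqrt{P_k}\,\log P_k&\text{if $r=2$ and only one symbol has rank 2,}\\[2pt] \Theta\big(P_k/\sqrt{\log P_k}\big)&\text{otherwise.}\end{cases}
$$

The first case includes the skeletons of grammars in Chomsky normal form. For inference we obtain the following results.

- The $k$-PTTL are identified with $N_k$ mind changes, from characteristic samples with $N_k^{1+o(1)}$ nodes. No learner does better. The algorithm of [12] needs at least $N_k^{\,r}$ in both measures.
- An example $t$ is processed in time $(\log N_k)^{1+o(1)}|t|$.
- In contrast with strings, testing $\equiv_k$ is coNP-complete over each of these alphabets. Under the Exponential Time Hypothesis, the exponent $1+o(1)$ in the processing time cannot be lowered to $o(1)$.

The principle of our learner, which stores the classes it has seen, is that of [8], and the language it outputs was already defined in [12]. The contributions are the determination of $N_k$, the compact representation of classes in the one-binary-symbol case, and the lower bound on time.

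Section 2 fixes the notation. Section 3 counts the classes, presents the algorithm, proves it optimal and studies its time complexity. Section 4 lists some open questions.

## 2 Notation and Definitions

Let $V$ be a finite ranked alphabet and $V_n$ its set of symbols of rank $n$. A symbol may have several positive ranks, but the *constants*, which form $V_0\ne\emptyset$, have no other rank. The largest rank is $r\ge2$; the case $r=1$ is that of strings. We fix $a\in V_0$ and $f\in V_r$. The alphabet is *singular* if $r=2$ and $V_2=\{f\}$. Logarithms are binary, and asymptotic notation refers to a fixed $V$.

The set of trees over $V$ is $V^T$. Nodes are words of positive integers, $xi$ being the $i$-th child of $x$. The root has depth 0, and $|t|$ is the number of nodes of $t$. A *pattern* is defined like a tree, except that its leaves may carry any symbol of $V$.

We write $f[x,y]$ for $f(x,y,a,\dots,a)$. The *comb* with *entries* $t_1,\dots,t_m$ is defined by

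$$\langle\,\rangle=a,\qquad \langle t_1,\dots,t_m\rangle=f[t_1,\langle t_2,\dots,t_m\rangle].$$

Its $m$ new nodes labelled $f$ form its *spine*.

A learner starts with a hypothesis for the empty language and outputs a hypothesis after each example.

- It *identifies* $L$ if, on every enumeration of $L$ (repetitions allowed), its hypotheses stabilize on a description of $L$.
- Each change of hypothesis is a *mind change*.
- It is *consistent* if its hypothesis always contains the examples received.
- A finite set $S\subseteq L$ is a *characteristic sample* if the learner describes $L$ after every finite sequence of members of $L$ that includes $S$.

## 3 Piecewise Testable Tree Languages

**Definition 3.1** An *embedding* of a pattern $p$ in a pattern $t$ is a label-preserving map $\iota$ from the nodes of $p$ to those of $t$ with the following property: if $x$ has $n\ge1$ children, then $\iota(x)$ has $n$ children and $\iota(xi)$ lies in the subtree rooted at $\iota(x)i$. If an embedding exists, $p$ *occurs* in $t$, written $p\preceq t$.

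Two trees satisfy $s\equiv_k t$ if the same patterns of depth at most $k$ occur in them. The class of $t$ is $[t]$, and the number of classes is $N_k$. A *$k$-PTTL* is a union of classes.

Embeddings compose and are injective. They preserve lowest common ancestors, and they preserve and reflect the ancestor order and the left-to-right order.

**Definition 3.2** Let $\mathcal P_0=V$ and

$$\mathcal P_{j+1}=V_0\cup\{\sigma(p_1,\dots,p_n): n\ge1,\ \sigma\in V_n,\ p_1,\dots,p_n\in\mathcal P_j\}.$$

Thus $\mathcal P_j$ consists of the patterns of depth at most $j$ whose leaves at depth less than $j$ are constants. Its cardinality $P_j$ satisfies $P_{j+1}=\varphi(P_j)$, where $\varphi(y)=\sum_n|V_n|y^n$.

Condition 3 of the next lemma is the form in which $\equiv_k$ is defined in [12].

**Lemma 3.3** *For $s,t\in V^T$ the following are equivalent:*

1. *$s\equiv_k t$;*
2. *the same members of $\mathcal P_k$ occur in $s$ and $t$;*
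3. *$s=t$, or both have depth at least $k$ and the same patterns of depth exactly $k$ occur in them.*

*Proof.* Clearly 1 implies 2. A pattern with a non-constant leaf at depth less than $k$ occurs in a tree if and only if some pattern obtained by attaching leaves as children of that leaf occurs. Repeating this step shows that 2 implies 1.

Assume 1. If one tree has depth less than $k$, then neither contains a pattern of depth $k$, so both have depth less than $k$. Then $s\preceq t\preceq s$, and $s=t$. This gives 3.

For the converse it suffices to show the following: if $t$ has depth at least $k$, each $p\preceq t$ of smaller depth occurs in some $q\preceq t$ of depth $k$. Fix an embedding of $p$. Unless $p=t$, some internal node $y$ of $t$ has an image node in its subtree without being the image of an internal node. Add $y$ to the image, together with those children of $y$ whose subtrees contain no image node. This describes a larger pattern between $p$ and $t$, whose depth has grown by at most one. The process ends at $t$, so it passes through depth $k$. $\square$

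**Remark.** The worked examples of [12] have a single symbol of positive rank, and appear to count only embeddings that also preserve *forks*, that is, the list of labels of the children of each internal node. This variant reduces to ours. Label each internal node by its fork and delete the leaves. This is a bijection from the non-constant trees onto the trees over an alphabet $V'$, in which the rank of a fork is its number of non-constant entries. A non-constant leaf of a pattern now stands for an arbitrary symbol of $V'$, so for $k\ge2$ the variant of $\equiv_k$ becomes $\equiv_{k-1}$ over $V'$. The alphabet $V'$ has maximum rank $r$, is singular exactly when $V$ is, and satisfies $P'_{k-1}=P_k-|V_0|$. Hence our estimates hold for this variant too.

We next establish three properties of $\mathcal P_j$. Put $\vartheta(y)=y\varphi'(y)/\varphi(y)$. For $y\ge1$ we have $0<\vartheta(y)\le r$ and $r-\vartheta(y)=O(1/y)$. Since $\varphi(y)\ge y^2$, every sequence with $y_0\ge2$ and $y_{j+1}=\varphi(y_j)$ satisfies

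$$y_j\ge2^{2^j}\qquad\text{and}\qquad\prod_{j\ge0}\frac{\vartheta(y_j)}r>0. \tag{1}$$

The first property is a standard calculation in the manner of Aho and Sloane [1].

**Lemma 3.4** *Let $\beta=|V_r|^{1/(r-1)}$. There is $\gamma>1$ such that $\beta P_k\sim\gamma^{r^k}$.*

*Proof.* The positive numbers $x_j=\ln(\beta P_j)$ satisfy $x_{j+1}=rx_j+\epsilon_j$ with $0\le\epsilon_j=O(1/P_j)$. So $x_j/r^j$ increases to a finite limit $\ln\gamma>0$, and $r^k\ln\gamma-x_k=\sum_{j\ge k}r^{k-j-1}\epsilon_j\to0$. $\square$

The *weight* $w(p)$ is the number of nodes of $p$ not labelled $a$. The *completion* $\hat p\in V^T$ is obtained by giving each non-constant leaf children labelled $a$, as many as the least rank of its symbol. Note that $p\preceq\hat p$ and $w(\hat p)=w(p)$.

**Lemma 3.5** *If $p,q\in\mathcal P_j$ and $q\preceq\hat p$, then $q=p$ or $w(q)<w(p)$.*

*Proof.* Injectivity gives $w(q)\le w(p)$. In case of equality the image contains all internal nodes of $\hat p$, so it is closed under ancestors. The embedding therefore maps root to root and children to children. Leaves of $q$ at depth less than $j$ are constants, so they are leaves of $\hat p$. Hence $q$ is $\hat p$ cut at depth $j$, which is $p$. $\square$

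**Lemma 3.6** *The weight of a uniformly random member of $\mathcal P_j$ has mean $\mu_j\sim\mu r^j$, for some $\mu>0$, and variance $v_j=O(r^j)$.*

*Proof.* For a random member of $\mathcal P_{j+1}$, let $\nu$ be the number of children of the root and $\xi\in\{0,1\}$ the contribution of the root to the weight. Then $\mathbb E\nu=\vartheta(P_j)$ and $\Pr(\nu\ne r)=O(1/P_j)$. Given the label and rank of the root, its subtrees are independent and uniform in $\mathcal P_j$. Using the trivial bound $\mu_j=O(r^j)$, we get

$$\mu_{j+1}=\mathbb E\xi+\vartheta(P_j)\mu_j,\qquad v_{j+1}=\vartheta(P_j)v_j+\operatorname{Var}(\xi+\nu\mu_j)\le rv_j+O(r^{2j}/P_j).$$

The increments of $\mu_j/r^j$ are $O(r^{-j}+1/P_j)$, so this sequence converges. By (1), its limit is at least $\mu_0\prod_j(\vartheta(P_j)/r)>0$. Finally, $v_j/r^j$ is bounded because $\sum_jr^j/P_j<\infty$. $\square$

### 3.1 Number of Classes: Nonsingular Alphabets

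**Proposition 3.7** *If $V$ is not singular, then $\log N_k=\Theta(P_k/r^{k/2})$.*

*Proof. Lower bound.* Call $p\in\mathcal P_k$ *free* in either of the following cases:

- $r=2$, and the root of $p$ has two children and a label other than $f$;
- $r\ge3$, and $p=f(p_1,\dots,p_r)$ with $p_r\ne a$.

The root of a free pattern cannot be mapped to a spine node. So a free pattern occurs in a comb only if it occurs in an entry.

The proportion of free patterns tends to $1/|V_r|$. By Lemma 3.6 and Chebyshev's inequality, $\Omega(P_k)$ of them have weights in one interval of length $O(r^{k/2})$. Hence there is a set $A$ of $\Omega(P_k/r^{k/2})$ free patterns of equal weight.

For $A'\subseteq A$, form a comb with entries $\hat p$, $p\in A'$. By Lemma 3.5, the members of $A$ occurring in it are exactly those of $A'$. Thus $N_k\ge2^{|A|}$.

*Upper bound.* Let $b=f[a,a]$. A *site* of $p\in\mathcal P_k$ is a node at depth $k-1$ whose subtree is $a$ or $b$. Let $d(p)$ be the number of sites. Exchanging $a$ and $b$ at the sites partitions $\mathcal P_k$ into Boolean cubes, the cube of $p$ having dimension $d(p)$. Since $a\preceq b$, the patterns occurring in a given tree form a downward closed subset of each cube.

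By Hansel's theorem [7], a cube of dimension $d$ has at most $3^{\binom d{\lfloor d/2\rfloor}}$ downward closed subsets. As $\binom d{\lfloor d/2\rfloor}=O(2^d/\sqrt{d+1})$, Lemma 3.3 gives

$$\log N_k=O\Big(\sum_{p\in\mathcal P_k}(d(p)+1)^{-1/2}\Big). \tag{2}$$

Let $Y_k=\sum_{p\in\mathcal P_k}2^{-d(p)}$. Then $Y_1=P_1-1\ge2$ and $Y_{k+1}=\varphi(Y_k)$. The function $u\mapsto\ln\varphi(e^u)$ is convex with derivative $\vartheta(e^u)$, so

$$\log(P_{k+1}/Y_{k+1})\ge\vartheta(Y_k)\log(P_k/Y_k).$$

By (1), $Y_k\le2^{-2cr^k}P_k$ for some $c>0$. Hence at most $2^{cr^k}Y_k\le2^{-cr^k}P_k$ patterns have $d(p)\le cr^k$. The sum in (2) is therefore $O(P_k/r^{k/2})$. $\square$

### 3.2 Number of Classes: Singular Alphabets

In this subsection $V$ is singular, $n=k-1\ge0$ and $M=P_n$. For a tree $t$ and $p,q\in\mathcal P_n$, put

$$\rho_t(p)=|\{q'\in\mathcal P_n:f(p,q')\preceq t\}|,\qquad\kappa_t(q)=|\{p'\in\mathcal P_n:f(p',q)\preceq t\}|.$$

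**Lemma 3.8** *The functions $\rho_t$ and $\kappa_t$ determine which patterns $f(p,q)\in\mathcal P_k$ occur in $t$. Consequently, $\log N_k\le2M\log M+O(M)$.*

*Proof.* Number the leaves of $t$ from left to right, starting at 1. Let $\mathrm{end}(p)$ be the least number of the last leaf of a subtree in which $p$ occurs, or $\infty$ if there is none. Let $\mathrm{start}(q)$ be the greatest number of the first leaf of a subtree in which $q$ occurs, or 0 if there is none. The lowest common ancestor of two disjoint subtrees has two children, so it is labelled $f$. Therefore

$$f(p,q)\preceq t\iff \mathrm{end}(p)<\mathrm{start}(q). \tag{3}$$

The rows of this relation are nested, and such a relation is determined by its row and column sums (compare [14]). Explicitly, $q$ is in the row of $p$ if and only if $\kappa_t(q)\ge|\{p':\rho_t(p')\ge\rho_t(p)\}|$.

There are at most $(M+1)^{2M}$ pairs $(\rho_t,\kappa_t)$, and only $|V_0|+|V_1|M$ members of $\mathcal P_k$ are not of the form $f(p,q)$. The bound follows from Lemma 3.3. $\square$

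To reach this bound, we must choose both $\mathrm{end}(p)$ and $\mathrm{start}(p)$ almost freely for almost all $p$. We shall measure these positions against marker patterns that do not occur in typical ones.

The markers are built using the classical *Strahler number* $\mathrm{st}$. It is 0 at a leaf and is unchanged by a unary node. At a binary node it is the maximum of the values of the two children, plus one if they are equal. Let $B_0=a$ and $B_{m+1}=f(B_m,B_m)$. By induction, $B_m\preceq t$ implies $\mathrm{st}(t)\ge m$.

**Lemma 3.9** *For each integer $d$, the proportion $y_j(d)$ of patterns $p\in\mathcal P_j$ with $\mathrm{st}(\hat p)<j-d$ tends to 1.*

*Proof.* For $d\le-2$ this holds because $\hat p$ has depth at most $j+1$. We proceed by induction on $d$. Write $y_j=y_j(d)$ and $z_j=y_j(d-1)$, so that $y_j\le z_j$ and $z_j\to1$.

Let $j>\max(d,0)$. Then $y_j>0$, since the pattern $a$ is counted. For a random $p\in\mathcal P_{j+1}$, the conditional probability that $\mathrm{st}(\hat p)\le j-d$ is $1$, $z_j$ or $z_j^2-(z_j-y_j)^2$, according as the root has zero, one or two children. The last value is the smallest, so

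$$y_{j+1}\ge y_j(2z_j-y_j).$$

Fix $0<\eta<1/4$. For large $j$ we get $y_{j+1}\ge y_j(2-2\eta-y_j)$. If $y_j\le1-3\eta$, this is at least $(1+\eta)y_j$. If $1-3\eta\le y_j\le1$, it is at least $1-3\eta$, by concavity and evaluation at the two endpoints. So eventually $y_j\ge1-3\eta$. $\square$

**Proposition 3.10** *If $V$ is singular, then $\log N_k\sim2P_{k-1}\log P_{k-1}$.*

*Proof.* By Lemma 3.8 only the lower bound remains. For an integer $g\ge2$ and $1\le j\le g$, put

$$c_j=\mu2^{-j}(1-2^{-g})+2^{j-3g}.$$

Fix $g$ large enough that $\mu>c_1>\dots>c_g$. All large $g$ qualify, since $c_1\le\mu/2+2^{1-3g}$ and $c_j-c_{j+1}\ge\mu2^{-g-1}-2^{-2g}$. We let $n\to\infty$ and put $h=n-3g$.

*Step 1: typical patterns and markers.* For $n-2g\le i\le n$, call $p\in\mathcal P_i$ *typical* if $\mathrm{st}(\hat p)\le h$ and $|w(p)-\mu_i|\le2^{3n/4}$. By Lemmas 3.6 and 3.9, a proportion $1-o(1)$ of $\mathcal P_i$ is typical. Let $I$ be the set of typical members of $\mathcal P_n$.

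For $1\le j\le g$, consider the patterns

$$f(u_1,f(u_2,\dots f(u_g,B_{h+j})\dots)),\qquad u_i\text{ typical in }\mathcal P_{n-j-i}.$$

They belong to $\mathcal P_{n-j}$, because $g+h+j\le n-j$. They have weight $(c_j+o(1))2^n$, and their completions have Strahler number exactly $h+j$. Let $Q_j$ be a largest set of them having equal weight, and let $Q=\bigcup_jQ_j$. All weights are less than $2^{n+1}$, so Lemma 3.4 gives

$$\log|Q_j|\ge\sum_{i=1}^g\log P_{n-j-i}-O(n)=\big(2^{-j}(1-2^{-g})-o(1)\big)\log M.$$

Thus $J=\prod_j|Q_j|$ satisfies

$$\log J\ge\big((1-2^{-g})^2-o(1)\big)\log M. \tag{4}$$

For large $n$ the following two properties hold.

**(A)** If $x,y\in I\cup Q$ and $x\preceq\hat y$, then either $x=y$, or $x,y\in I$ and $w(x)<w(y)$.

Indeed, weights strictly decrease along the list $I,Q_1,\dots,Q_g$, so $x$ cannot belong to an earlier set than $y$. It cannot belong to a later set $Q_j$ either, since then $B_{h+j}\preceq x$ while $\mathrm{st}(\hat y)<h+j$. Within one set, Lemma 3.5 applies.

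**(B)** If $x\in Q$ and $y\in I\cup Q$, no pattern $f(x,z)$ or $f(z,x)$ occurs in $\hat y$.

Otherwise (A) would give $y=x$, but these patterns are heavier than $x$.

*Step 2: a scale with $J$ positions.* Define words over the alphabet $Q$ as follows. The word $U_0$ is empty, and $U_j$ is the concatenation of the blocks $U_{j-1}x$ for all $x\in Q_j$, in a fixed order. The word $U_g$ has $J$ occurrences of letters of $Q_1$. We call them *positions* $1,\dots,J$.

For a position $i$, let $x_j\in Q_j$ be the last letter of the block $U_{j-1}x_j$ containing it. Then $x_1\cdots x_g$ occurs as a subsequence starting at position $i$, and at no later position. This follows by induction on $g$: the letter $x_g$ appears only once, so a later start would place $x_1\cdots x_{g-1}$ inside the same copy of $U_{g-1}$. Put

$$q_i=\langle x_1,\dots,x_g\rangle\in\mathcal P_n.$$

*Step 3: recording one function.* Call $\alpha:I\to\{1,\dots,J\}$ *admissible* if $w(p)<w(p')$ implies $\alpha(p)\le\alpha(p')$. By reserving an interval of positions for each weight, we obtain at least $\lfloor J/2^{n+1}\rfloor^{|I|}$ admissible functions.

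Given such an $\alpha$, insert each $p\in I$ into $U_g$ immediately before position $\alpha(p)$, breaking ties arbitrarily. Let $R_\alpha$ be the comb whose entries are the completions of the letters of the resulting word. We claim that, for $p\in I$,

$$f(p,q_i)\preceq R_\alpha\iff\alpha(p)\le i. \tag{5}$$

By (B), no spine node of $f(p,q_i)=\langle p,x_1,\dots,x_g\rangle$ can be mapped into an entry. So this pattern occurs exactly when $p,x_1,\dots,x_g$ occur in distinct entries, in this order. By (A) and Step 2, this means that $p\preceq\hat y$ for some $y\in I$ with $\alpha(y)\le i$. By (A) and admissibility, such a $y$ exists exactly when $\alpha(p)\le i$. This proves (5).

*Step 4: recording two functions.* Obtain $R'_\alpha$ and $q'_i$ from $R_\alpha$ and $q_i$ by exchanging the two children of every spine node, leaving the entries unchanged. The argument of Step 3 gives

$$f(q'_i,p)\preceq R'_\alpha\iff\alpha(p)\le i. \tag{6}$$

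The pattern $q_i$ occurs in no $R'_\alpha$. By (B), its root cannot be mapped into an entry. If the root were mapped to a spine node, then $\langle x_2,\dots,x_g\rangle$ would occur in an entry, again contradicting (B). Symmetrically, $q'_i$ occurs in no $R_\alpha$.

Now let $t=f(R_{\alpha_1},R'_{\alpha_2})$, with $\alpha_1,\alpha_2$ admissible. By the previous paragraph, $f(p,q_i)$ can occur in $t$ only inside $R_{\alpha_1}$, and $f(q'_i,p)$ only inside $R'_{\alpha_2}$. These patterns have depth at most $k$, so by (5) and (6) the class $[t]$ determines both functions. Together with (4), this gives

$$\log N_k\ge2|I|\log\lfloor J/2^{n+1}\rfloor\ge\big(2(1-2^{-g})^2-o(1)\big)M\log M.$$

Since $g$ can be taken arbitrarily large, the proposition follows. $\square$

In particular, $\log\log N_k=\Theta(r^k)$ for every $V$. The number of $k$-PTTL is $2^{N_k}$, so the bound $2^{2^{|V|^{kr}}}$ stated in [12] fails for large $k$. The identification theorem of that paper needs only finiteness, and is not affected.

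### 3.3 Inference Algorithm

Let $k\ge1$. The *signature* $\mathrm{sig}_k(t)$ of a tree is defined as follows.

- If $V$ is not singular, it is the bit vector of the members of $\mathcal P_k$ that occur in $t$.
- If $V$ is singular, it consists of $\rho_t$, $\kappa_t$, and the bits of those members of $\mathcal P_k$ whose root has at most one child.

By Lemmas 3.3 and 3.8, two trees have the same signature if and only if they are $\equiv_k$-equivalent. The algorithm is shown in Figure 1.

```
Input:   A value k and positive examples t1, t2, ...
Output:  After each example, a set F of signatures,
         describing the language { t : sig_k(t) ∈ F }.
Method:  F := ∅
         for each example t
             F := F ∪ { sig_k(t) }
         end for
EndMethod.
```

*Figure 1: Inference by signatures.*

Equivalently, $F$ is the set of final states of the deterministic tree automaton whose states are the classes of $\equiv_k$. Its transitions do not depend on the target, so they need not be learned or stored.

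**Example 3.11** Let $V=\{f,a\}$ with $f$ binary, let $k=1$, and let the only example be $t=f(f(a,f(a,a)),a)$. Then $\rho_t(a)=\kappa_t(a)=2$ and $\rho_t(f)=\kappa_t(f)=1$. The hypothesis is the infinite set of trees whose internal nodes form one path with at least one left step and one right step. On the same input, the automaton of [12] accepts only $t$.

**Theorem 3.12**

1. *The algorithm of Figure 1 is consistent and identifies the $k$-PTTL in the limit with at most $N_k$ mind changes. Every $k$-PTTL has a characteristic sample of at most $N_k$ trees, with at most $N_k^{1+o(1)}$ nodes in total.*
2. *Every learner of the $k$-PTTL makes at least $N_k$ mind changes on some enumeration. If it has a characteristic sample for every $k$-PTTL, then the one for $V^T$ has at least $N_k$ trees.*
3. *If $V$ is singular, then $\log N_k\sim\sqrt{P_k}\log P_k$. Otherwise, $\log N_k=\Theta(P_k/\sqrt{\log P_k})$.*

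*Proof.* Item 3 follows from Propositions 3.7 and 3.10, because $\log P_k=\Theta(r^k)$ and, in the singular case, $P_k\sim P_{k-1}^2$.

For item 1, the hypothesis is the union of the classes of the examples, and it changes only when a new class is seen. So any set with one tree from each class of the target is characteristic.

To bound its size, let $t$ be a smallest tree of a class. Choose an embedding of each member of $\mathcal P_k$ occurring in $t$, and mark the image nodes. There are $m=O(r^kP_k)$ marked nodes. Suppose that an unmarked internal node has marks in at most one of its child subtrees. Replace its subtree by that child subtree, or by any child subtree if there are no marks. The new tree is smaller, occurs in $t$ and retains all the chosen embeddings. It is therefore equivalent to $t$, a contradiction. So every internal node is marked or is the lowest common ancestor of two marked nodes. Hence $t$ has at most $2m$ internal nodes, and $|t|=O(r^kP_k)=N_k^{o(1)}$.

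For item 2, order the classes arbitrarily and let $L_i$ be the union of the first $i$. Present members of $L_1$ until the learner describes $L_1$. Continue with an enumeration of $L_2$ until it describes $L_2$, and so on. Each stage ends, since otherwise the learner would fail on an enumeration of some $L_i$. This forces $N_k$ mind changes.

Finally, suppose that a characteristic sample $S$ of $V^T$ misses a class. Let $S'$ be a characteristic sample of $L'=\bigcup_{t\in S}[t]$. After reading $S\cup S'$, the learner must describe both $V^T$ and $L'\ne V^T$, which is impossible. $\square$

The algorithm of [12] also uses classes as states, but it creates only the transitions used at the nodes of its examples. This raises both costs to at least the $r$-th power.

**Proposition 3.13** *For the target $V^T$, the algorithm of [12] is correct only on samples with at least $N_k^{\,r}$ nodes, and it makes at least $N_k^{\,r}$ mind changes on some enumeration.*

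*Proof.* To accept every tree, its automaton needs an $f$-transition for each $r$-tuple of classes. Each node of the sample supplies at most one transition. If $V^T$ is enumerated by nondecreasing size, all proper subtrees of an example have already been processed, so each example adds at most one transition. $\square$

### 3.4 Time Complexity

Time is measured on a unit-cost random access machine.

**Proposition 3.14** *The algorithm of Figure 1 processes an example $t$, or tests whether $t$ belongs to its hypothesis, in time $(\log N_k)^{1+o(1)}|t|$.*

*Proof.* Let $D=P_{k-1}$ if $V$ is singular, and $D=P_k$ otherwise. For $n\ge1$, the pattern $\sigma(p_1,\dots,p_n)$ occurs in $\tau(t_1,\dots,t_m)$ if and only if it occurs in some $t_i$, or else $\sigma=\tau$, $n=m$ and $p_i\preceq t_i$ for all $i$. A one-node pattern occurs if and only if its label appears.

Since $P_{j+1}\ge2P_j$, this recursion gives the nonsingular signature bottom-up in time $O(D|t|)$. In the singular case it gives, in time $O(D|t|)$, the required bits and the members of $\mathcal P_{k-1}$ occurring in each subtree. From these we obtain the functions $\mathrm{end}$ and $\mathrm{start}$. Counting sort and (3) then give $\rho_t$ and $\kappa_t$ in time $O(D+|t|)$.

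Store $F$ in a binary trie, where a search or insertion takes time $O(D\log D)$. By Theorem 3.12, $D\log D=(\log N_k)^{1+o(1)}$. $\square$

For the lower bound we use the NP-completeness of 3-SAT [3] and the Exponential Time Hypothesis (ETH) [10]. The latter implies that 3-SAT with $\nu$ variables cannot be solved in time $2^{o(\nu)}$.

**Theorem 3.15** *For every fixed $V$ with $r\ge2$, deciding $s\equiv_kt$ from $s$, $t$ and $k$ is coNP-complete. Under ETH, it cannot be decided in time $2^{o(r^k)}(|s|+|t|)^{O(1)}$.*

*Proof.* A distinguishing pattern has at most $\max(|s|,|t|)$ nodes, and it is checked in polynomial time by the recursion above. So the problem is in coNP.

For hardness, take a 3-CNF formula without tautological clauses. By adding unused variables, which multiplies their number by at most $r$, assume that it has $\nu=r^m$ variables with $m\ge1$. With $b=f[a,a]$, put

$$G_0=f[b,a],\quad G_1=f[a,b],\quad G=f[G_1,a],\qquad\pi_0=f[f,a],\quad\pi_1=f[a,f].$$

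The patterns of depth at most 1 occurring in $G$ are $a,f,b,\pi_0,\pi_1$. For $c\in\{0,1\}$, all of them except $\pi_{1-c}$ occur in $G_c$, and $\pi_{1-c}$ does not.

Let $K(z_1,\dots,z_\nu)$ be the complete $r$-ary tree of depth $m$, with internal nodes labelled $f$ and with its leaves replaced by $z_1,\dots,z_\nu$. Put $X=K(G,\dots,G)$. Let $\mathcal Z$ be the following list of trees:

- for each $i$, the tree $X$ with its $i$-th copy of $G$ replaced by $a$;
- for each clause, the tree $X$ with the copy of $G$ at each variable of the clause replaced by $G_c$, where $c$ is the value that falsifies the corresponding literal.

*Claim 1. If the formula is unsatisfiable, every $p\preceq X$ of depth at most $m+1$ occurs in a member of $\mathcal Z$.*

If an embedding of $p$ misses a copy of $G$, then $p$ occurs in a tree of the first kind. Otherwise its image, being closed under lowest common ancestors, contains all internal nodes of $K$. Then $p=K(p_1,\dots,p_\nu)$, where each $p_i\preceq G$ has depth at most 1. Choose $v_i$ with $p_i\preceq G_{v_i}$. The assignment $v$ falsifies some clause, and $p$ occurs in the tree of that clause.

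*Claim 2. If $v$ satisfies the formula, then $\pi=K(\pi_{v_1},\dots,\pi_{v_\nu})$ occurs in $X$ but in no member of $\mathcal Z$.*

Clearly $\pi\preceq X$. Any embedding sends the roots of the $\pi_{v_i}$ to $\nu$ pairwise incomparable internal nodes. This is impossible in a tree of the first kind, whose internal nodes are covered by $\nu-1$ paths from the root.

In the tree of a clause, the internal nodes are covered by $\nu$ paths, one through each argument of $K$, and each internal node of $K$ lies on at least two of them. So the $\nu$ nodes lie one in each argument. By the left-to-right order, $\pi_{v_i}$ occurs in the $i$-th argument. Then $v$ falsifies the clause, a contradiction.

*The reduction.* Let $s_j$ be the comb whose entries are the list $\mathcal Z$ repeated $j$ times. Put $k=m+1$ if $r\ge3$ and $k=m+2$ if $r=2$, and let

$$s=s_{k+1},\qquad t=f[X,s].$$

Suppose the formula is satisfiable. If $r\ge3$, then $\pi$ occurs in $t$. It does not occur in $s$, because it occurs in no entry and its third subtree prevents its root from being mapped to the spine. If $r=2$, then $f(\pi,a)$ occurs in $t$ but not in $s$, since any occurrence in $s$ would place $\pi$ inside an entry. In both cases $s\not\equiv_kt$.

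Suppose the formula is unsatisfiable. We first observe that a pattern of depth at most $d$ occurring in $s$ also occurs in $s_{d+1}$. If it is a leaf or occurs in an entry, it occurs in $s_1$. Otherwise it is $f[p_1,p_2]$ with $p_1$ in an entry and $p_2\preceq s$, and induction on $d$ applies to $p_2$.

Since $s\preceq t$, it remains to show that each $p\preceq t$ of depth at most $k$ occurs in $s$. This is clear for leaves and for patterns embedded inside $s$. Two cases are left.

- The root of $p$ is mapped to the root of $t$. Then $p=f[p_1,p_2]$, where $p_1$ occurs in a member of $\mathcal Z$ by Claim 1, and $p_2\preceq s_k$ by the observation. Hence $p\preceq s$.
- The pattern $p$ is embedded inside $X$. For $r\ge3$, Claim 1 applies to $p$. For $r=2$, it applies to both subtrees of $p=f(p_1,p_2)$, so $p\preceq s_2\preceq s$.

Thus $s\equiv_kt$ exactly when the formula is unsatisfiable. The construction takes polynomial time and $r^k\le r^2\nu$, which proves both assertions. $\square$

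**Corollary 3.16** *Assume ETH, and consider any consistent learner that receives $k$ and identifies the $k$-PTTL with at most $N_k$ mind changes. Processing a first example $t$ and testing a tree $s$ against the resulting hypothesis cannot be done in total time $(\log N_k)^{o(1)}(|s|+|t|)^{O(1)}$.*

*Proof.* Consistency forces a mind change on the first example. If the new hypothesis did not describe $[t]$, the chain in the proof of Theorem 3.12, started with $L_1=[t]$, would force $N_k$ further changes. So the test decides $s\equiv_kt$. Since $\log\log N_k=\Theta(r^k)$, Theorem 3.15 applies. $\square$

## 4 Conclusions and Future Work

The optimal number of mind changes for the $k$-PTTL, and the optimal number of trees in a characteristic sample, are triply exponential in $k$. We have determined their logarithm up to a constant factor for every alphabet with a branching symbol, and up to a factor $1+o(1)$ for singular alphabets. One learner attains both optima, in time linear in each example. Under ETH, the dependence of that time on $k$ is optimal up to a constant in the exponent.

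Two questions remain open. The first is whether $\log N_k$ has a leading constant in the nonsingular case, and what its value is. The second is whether an example can be processed in time $(\log N_k)^{c}|t|^{O(1)}$ for some $c<1$. For applications, the lower bounds suggest looking for subfamilies of the $k$-PTTL in which one example gives information about many classes.
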